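\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\usepackage[hidelinks]{hyperref}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\let\leq=\leqslant
\let\geq=\geqslant
\newcommand{\I}{\mathcal{I}}

\title{A short proof of the quasioptimality\\ of maximum--volume cross interpolation of tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Savostyanov proved that the maximum--volume cross interpolation of a $d$--dimensional array in the tensor train format is quasioptimal in the Chebyshev norm, provided that the array is sufficiently close to a tensor train.
We derive this theorem, with its original constants and smallness condition, from one identity and one induction.
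The argument needs no dimension tree, no dominance of submatrices and no nested index sets.
Under the same assumptions it gives a coefficient which is linear in~$d$.
A rank--one example shows that linear growth cannot be avoided.
\par {\it AMS:} 15A69, 15A23, 65D05, 65F99.
\end{abstract}

\section{Introduction}
An array with many indices, or a \emph{tensor}, usually has too many entries to be stored or even inspected.
The \emph{tensor train} (TT) format~\cite{tt} describes it by a number of parameters which, for bounded ranks and mode sizes, is proportional to the dimension~$d$.
The \emph{cross interpolation} formula of Oseledets and Tyrtyshnikov~\cite{ttcross} builds a tensor train from about as many entries of the array.
One would like to know how much accuracy is lost by looking at so few entries.

For matrices the answer is classical.
If $r$ rows and $r$ columns meet in a submatrix of \emph{maximum volume}, the entrywise error of the interpolation is at most $(r+1)^2$ times that of the best rank--$r$ approximation~\cite{gt2001,schneider,gt2011}; see~\cite{ullrich} for recent refinements.

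For tensors, Savostyanov~\cite[Thm.~1]{sav} showed that the matrix bound has to be multiplied by no more than
\begin{equation}\label{eq:N}
 N=(2r+\kappa r+1)^{\lceil\log_2 d\rceil},
\end{equation}
as long as the resulting bound is smaller than the largest entry of the tensor in modulus.
Here $r$ is the largest TT--rank, and $\kappa$ measures the conditioning of the chosen submatrices.
His proof follows the errors of subtensors up a balanced dimension tree.
At every node two inexact factors are multiplied, and the product is controlled by the dominance of a maximum--volume submatrix in its rows and columns.
Later, Osinsky~\cite{osinsky} obtained an entrywise bound free of $\kappa$ for a variant of the formula with truncated pseudoinverses.
Qin et al.~\cite{qin} proved Frobenius norm bounds, again with the exponent $\lceil\log_2 d\rceil$, and Hayes, Qiu and Shi~\cite[App.~D]{hqs} treated nested sets obtained by complete pivoting.

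This paper gives a simpler proof of Savostyanov's theorem.
We separate the indices one at a time, and observe that each step changes the current tensor by an amount proportional to \emph{its own} norm.
While this norm stays below twice the norm of the original tensor, the errors merely add up.
Under the assumptions of the theorem, this replaces $N$ by $1+2(d-2)\kappa r$.

Separating indices one at a time is not new.
It is the standard way to analyze TT approximations~\cite{tt,ttcross}, and a telescoping sum of the same kind is used for two--sided sketching in~\cite{stta}.
The closest argument is the proof of~\cite[Thm.~3]{sav}, which uses the same intermediate tensors as we do and bounds the error in terms of itself.
That proof works with \emph{nested} interpolation sets, and it is stated there that the result does not extend to the maximum--volume sets of~\cite[Thm.~1]{sav}.
Our contribution is the observation, in Lemma~\ref{lem:step}, that makes nestedness unnecessary.

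Sec.~\ref{sec:def} fixes the notation and recalls the matrix estimate together with its proof, so that no outside result is required.
Sec.~\ref{sec:main} proves the theorem.
Sec.~\ref{sec:dom}, which is not needed for that proof, removes $\kappa$ from the coefficient (but not from the smallness condition) and gives the rank--one example.

\section{Notation and preliminaries}\label{sec:def}
Let $A=[A(i_1,\ldots,i_d)]$, $d\geq2$, be a real or complex tensor.
We write $i=(i_1,\ldots,i_d)$, $i_{\leq k}=(i_1,\ldots,i_k)$ and $i_{>k}=(i_{k+1},\ldots,i_d)$.
The $k$--th \emph{unfolding} of $A$ is the matrix $A^{\{k\}}=[A(i_{\leq k},i_{>k})]$.
For tensors, matrices and vectors, $|\cdot|$ is the \emph{Chebyshev norm}, i.e.\ the largest modulus of an entry, and $\|\cdot\|_F$ is the Frobenius norm.
If $P$ has $m$ columns, then $|PQ|\leq m|P|\,|Q|$.

For $k=1,\ldots,d-1$ choose a set $\I^{\leq k}$ of $r_k\geq1$ rows and a set $\I^{>k}$ of $r_k$ columns of $A^{\{k\}}$.
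A set in place of an index means that the index runs through this set.
Thus $A(i_{\leq k},\I^{>k})$ is a row and $A(\I^{\leq k},i_{>k})$ is a column, both of length $r_k$.
As the interpolation formula requires, the $r_k\times r_k$ matrices $A_k=A(\I^{\leq k},\I^{>k})$ are assumed to be nonsingular throughout.
We put
\[
 B_k=A_k^{-1},\qquad r=\max_k r_k,\qquad \kappa=\max_k\, r_k|A|\,|B_k|,
\]
and note that $\kappa\geq|A_kB_k|=1$.
The \emph{cross interpolation} of $A$ is the tensor
\begin{equation}\label{eq:cross}
 \tilde A(i)=G_1(i_1)B_1G_2(i_2)B_2\cdots B_{d-1}G_d(i_d),\qquad
 G_k(i_k)=A(\I^{\leq k-1},i_k,\I^{>k}),
\end{equation}
where $\I^{\leq0}$ and $\I^{>d}$ are omitted, so that $G_1(i_1)$ is a row and $G_d(i_d)$ is a column.
The residuals of the matrix cross interpolations of the unfoldings are denoted by
\begin{equation}\label{eq:res}
 R_k(i)=A(i)-A(i_{\leq k},\I^{>k})\,B_k\,A(\I^{\leq k},i_{>k}),\qquad \delta=\max_k|R_k|.
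\end{equation}

We compare $\tilde A$ with any tensor $X$ of TT--ranks at most $r_1,\ldots,r_{d-1}$, i.e.
\begin{equation}\label{eq:X}
 \operatorname{rank}X^{\{k\}}\leq r_k\ \text{ for all }k,\qquad \|A-X\|_F\leq E_F,\qquad |A-X|\leq E_C,
\end{equation}
and abbreviate
\[
 \Delta=\min\{(r+1)E_F,\ (r+1)^2E_C\}.
\]
The sets $\I^{\leq k},\I^{>k}$ are called \emph{maximum--volume sets} if, for every $k$, no $r_k\times r_k$ minor of $A^{\{k\}}$ exceeds $|\det A_k|$ in modulus.
The next lemma is the known matrix estimate, with the usual proof by bordering.

\begin{lemma}[\cite{gt2001,schneider,gt2011}]\label{lem:matrix}
If~\eqref{eq:X} holds, then $\delta\leq\Delta$ for maximum--volume sets.
\end{lemma}
\begin{proof}
Let $e$ be a nonzero entry of $R_k$.
Since $R_k$ vanishes on the chosen rows and columns, the row and the column of $e$ extend $A_k$ to a submatrix $S$ of $A^{\{k\}}$ of order $r_k+1$.
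The Schur complement of $A_k$ in $S$ is $e$, so $|\det S|=|e|\,|\det A_k|$.
No cofactor of $S$ exceeds $|\det A_k|$ in modulus, hence $|S^{-1}|\leq1/|e|$.
Let $Z$ be the submatrix of $(A-X)^{\{k\}}$ in the same position as $S$.
Then $S-Z$ is singular by~\eqref{eq:X}, so $S^{-1}Z$ has the eigenvalue $1$, and
\[
 1\leq\|S^{-1}\|_F\|Z\|_F\leq(r_k+1)\|Z\|_F/|e|.
\]
It remains to use $\|Z\|_F\leq E_F$ and $\|Z\|_F\leq(r_k+1)E_C$.
\end{proof}

\section{Quasioptimality in higher dimensions}\label{sec:main}
We stop the product~\eqref{eq:cross} after $k$ steps and leave the remaining indices unseparated:
\begin{equation}\label{eq:T}
 T_k(i)=W_k(i_{\leq k})\,A(\I^{\leq k},i_{>k}),\qquad
 W_k(i_{\leq k})=G_1(i_1)B_1\cdots G_k(i_k)B_k.
\end{equation}
These tensors lead from $T_1=A-R_1$ to $T_{d-1}=\tilde A$.

\begin{lemma}\label{lem:step}
For $k=1,\ldots,d-2$ we have
\begin{equation}\label{eq:step}
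 T_k(i)-T_{k+1}(i)=T_k(i_{\leq k},\I^{>k})\,B_k\,R_{k+1}(\I^{\leq k},i_{>k}).
\end{equation}
\end{lemma}
\begin{proof}
In the definition of $R_{k+1}$, let $i_{\leq k}$ run through $\I^{\leq k}$:
\[
 A(\I^{\leq k},i_{>k})-G_{k+1}(i_{k+1})B_{k+1}A(\I^{\leq k+1},i_{>k+1})=R_{k+1}(\I^{\leq k},i_{>k}).
\]
Multiply from the left by $W_k(i_{\leq k})$.
The left side becomes $T_k(i)-T_{k+1}(i)$.
On the right we have $W_k(i_{\leq k})=T_k(i_{\leq k},\I^{>k})B_k$, because~\eqref{eq:T} gives $T_k(i_{\leq k},\I^{>k})=W_k(i_{\leq k})A_k$.
\end{proof}

The long product $W_k$ has disappeared from~\eqref{eq:step}.
Its place is taken by entries of $T_k$, which are bounded as long as $T_k$ is close to $A$.

\begin{theorem}\label{thm:any}
Let the interpolation sets be arbitrary, with nonsingular $A_k$, and let $K=1+2(d-2)\kappa r$.
If $K\delta\leq|A|$, then $|A-\tilde A|\leq K\delta$.
\end{theorem}
\begin{proof}
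We show by induction on $k=1,\ldots,d-1$ that
\[
 |A-T_k|\leq\bigl(1+2(k-1)\kappa r\bigr)\delta.
\]
For $k=1$ this says $|R_1|\leq\delta$.
If it holds for some $k\leq d-2$, then $|A-T_k|\leq K\delta\leq|A|$, so $|T_k|\leq2|A|$, and~\eqref{eq:step} gives
\[
 |T_k-T_{k+1}|\leq r_k^2\cdot2|A|\cdot|B_k|\cdot\delta\leq2\kappa r\delta.
\]
This proves the inequality for $k+1$, and the case $k=d-1$ is the theorem.
\end{proof}

\begin{theorem}[{Savostyanov~\cite[Thm.~1]{sav}}]\label{thm:sav}
Let $A$ satisfy~\eqref{eq:X}, and let $\tilde A$ be given by~\eqref{eq:cross} with maximum--volume sets.
Then
\begin{equation}\label{eq:sav}
 \begin{split}
 |A-\tilde A|&\leq(2r+\kappa r+1)^{\lceil\log_2d\rceil}(r+1)E_F,\\
 |A-\tilde A|&\leq(2r+\kappa r+1)^{\lceil\log_2d\rceil}(r+1)^2E_C,
 \end{split}
\end{equation}
provided that at least one of the two right--hand sides is smaller than $|A|$.
\end{theorem}
\begin{proof}
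With $N$ from~\eqref{eq:N}, the assumption is $N\Delta<|A|$ and the claim is $|A-\tilde A|\leq N\Delta$.
Since $2r+\kappa r+1\geq4$ and $d^2/4\geq\max\{1,2(d-2)\}$, we have
\[
 N\geq(1+\kappa r)\,4^{\lceil\log_2d\rceil-1}\geq(1+\kappa r)\,d^2/4\geq K.
\]
By Lemma~\ref{lem:matrix}, $K\delta\leq N\Delta<|A|$, and Thm.~\ref{thm:any} applies.
\end{proof}

\begin{remark}
The proof of~\cite[Thm.~3]{sav} identifies $W_kA_k$ with a subtensor of the \emph{final} tensor $\tilde A$, and this is where it needs nested sets.
We identify it with a subtensor of the \emph{current} tensor $T_k$, which is correct for all sets.
The maximum--volume property enters our proof only through the inequality $\delta\leq\Delta$, so any better matrix estimate carries over to tensors by Thm.~\ref{thm:any}.
\end{remark}

\section{Dominant submatrices and growth with dimension}\label{sec:dom}
A maximum--volume submatrix is \emph{dominant} in its columns~\cite{good}:
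\begin{equation}\label{eq:dom}
 |A(i_{\leq k},\I^{>k})B_k|\leq1\qquad\text{for all }k\text{ and }i_{\leq k}.
\end{equation}
Indeed, by Cramer's rule each entry of this row is the determinant of $A_k$ with one row replaced by $A(i_{\leq k},\I^{>k})$, divided by $\det A_k$.
We have not used this property so far.
Combined with Lemma~\ref{lem:step}, it moves $\kappa$ to the terms of second order in $\delta$.

\begin{theorem}\label{thm:dom}
If~\eqref{eq:dom} holds and $\theta=(d-2)\kappa r\delta/|A|<1$, then
\begin{equation}\label{eq:lin}
 |A-\tilde A|\leq\frac{1+(d-2)r}{1-\theta}\,\delta.
\end{equation}
\end{theorem}
\begin{proof}
Let $\varepsilon=\max_k|A-T_k|$.
Writing $T_k=A-(A-T_k)$ and using~\eqref{eq:dom}, we obtain
\[
 |T_k(i_{\leq k},\I^{>k})B_k|\leq1+r_k\varepsilon|B_k|\leq1+\kappa\varepsilon/|A|.
\]
By~\eqref{eq:step}, $|T_k-T_{k+1}|\leq r\delta(1+\kappa\varepsilon/|A|)$.
Every $T_k$ is reached from $T_1=A-R_1$ in at most $d-2$ steps, so $\varepsilon\leq\delta+(d-2)r\delta+\theta\varepsilon$.
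Since $|A-\tilde A|\leq\varepsilon$, the claim follows.
\end{proof}

The nested sets of~\cite[Thm.~3]{sav} satisfy~\eqref{eq:dom} as well.
Hence Thm.~\ref{thm:dom} contains that result, and shows that its estimate does extend to maximum--volume sets.
For these sets we obtain the following improvement of~\eqref{eq:sav}.

\begin{corollary}\label{cor}
Let $A$ satisfy~\eqref{eq:X}, and let $\tilde A$ be given by~\eqref{eq:cross} with maximum--volume sets.
If $2(d-2)\kappa r\Delta\leq|A|$, in particular under the assumptions of Thm.~\ref{thm:sav}, then
\[
 |A-\tilde A|\leq2(d-1)r(r+1)E_F,\qquad |A-\tilde A|\leq2(d-1)r(r+1)^2E_C.
\]
\end{corollary}
\begin{proof}
Lemma~\ref{lem:matrix} gives $\delta\leq\Delta$, so $\theta\leq1/2$ in~\eqref{eq:lin}, and $1+(d-2)r\leq(d-1)r$.
The assumptions of Thm.~\ref{thm:sav} suffice because $2(d-2)\kappa r\leq K\leq N$.
\end{proof}

\begin{remark}\label{rem:sharp}
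The linear growth with $d$ cannot be improved in general.
Let $X$ be the $2\times\cdots\times2$ tensor of ones, and obtain $A$ from it by adding $\eta>0$ to the entry $(1,\ldots,1)$.
Then~\eqref{eq:X} holds with $r_k=1$ and $E_F=E_C=\eta$.
The maximum--volume sets select the entry $(1,\ldots,1)$ in every unfolding, so $B_k=1/(1+\eta)$, $\kappa=1$ and $\delta=\eta/(1+\eta)$.
Since $G_k(2)=1$ for all $k$,
\[
 A(2,\ldots,2)-\tilde A(2,\ldots,2)=1-(1+\eta)^{1-d}=(d-1)\eta+\mathcal{O}(\eta^2),\qquad\eta\to0.
\]
Thus for $r=1$ the quasioptimality coefficient is at least $d-1$, and~\eqref{eq:lin} is asymptotically exact.
\end{remark}

\section{Conclusions and future work}
The quasioptimality of the maximum--volume cross interpolation of tensors follows from the matrix case by the identity~\eqref{eq:step} and an induction over the indices.
Under the original smallness condition, the same identity reduces the factor $(2r+\kappa r+1)^{\lceil\log_2d\rceil}$ to $2(d-1)r$, and the linear dependence on $d$ is attained already for rank one.

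Two questions are left open.
The smallness conditions still involve $\kappa$, and we have not determined how far they can be relaxed for the formula~\eqref{eq:cross} with exact inverses.
We also do not know whether the dependence on $r$ in Corollary~\ref{cor} is optimal.

\end{document}
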